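# Residual Functions and the Testability of Continuous Treatment Effect Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Specification tests of continuous treatment effect models are available when the modeled feature of the potential outcome, such as its mean or a quantile, is defined by a residual function. We determine when this structure is necessary. We consider a bounded outcome, a continuously differentiable feature with a nonzero bounded influence function, a dose-response model that is linear in its parameters, and a known generalized propensity score. If the law of the potential outcome is only assumed to be continuous in the dose, a consistent test exists if and only if the feature has a residual function, even when the level is only required to hold pointwise and asymptotically. The residual function can then be chosen monotone, and deviations of order $N^{-1/2}$ can be detected. Under continuity alone, no consistent test exists for the variance, the interquartile range, the expected shortfall or the Gini coefficient. If the law is $s$-Hölder in a $q$-dimensional dose, sufficiently smooth features fall into two classes. The optimal detection exponent is $1/2$ for those with a residual function and $\min\{1/2,\,4s/(4s+q)\}$ for all others. We construct tests that attain these exponents, and they extend to estimated propensity scores under a product-rate condition.

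## 1 Introduction

Many treatments are doses: hours of training, the size of a transfer, or the number of advertisements aired. Their effect is usually summarized by a parametric curve that relates some feature of the potential outcome to the dose. The feature may be a mean or a quantile, but policy questions also concern dispersion, tail risk and inequality (Firpo and Pinto, 2016). In each case the conclusions depend on the parametric form, so one would like to test it.

Ai, Linton, Motegi and Zhang (2021) developed efficient estimation for a broad class of such models. Huang, Linton and Zhang (2022) supplied the specification tests. Their null hypothesis is
$$
\mathbb E[m\{Y^*(t);g(t;\theta)\}]=0\quad\text{for all }t, \tag{1.1}
$$
where $Y^*(t)$ is the potential outcome, $g$ is the parametric curve and $m$ is a residual function. In the tradition of Bierens (1982) and Stute (1997), their tests are consistent and detect deviations of order $N^{-1/2}$. Related tests concern the mean (Westling, 2022; Doss et al., 2024; Ham, Wu and Cui, 2026). Recent estimation theory for general treatment models also starts from a residual or loss function (Ai, Huang and Zhang, 2026; Zhang, Liu and Zhang, 2026).

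Many features have no residual function. With finitely many treatment levels this is harmless, because each counterfactual distribution can be estimated and the delta method applies. With a continuous treatment, no dose is observed twice. It is then unclear whether (1.1) marks the limit of one technique or the limit of what data can check.

We answer this question. Throughout, the outcome is bounded. In the first and third results below, the feature is continuously differentiable with a nonzero bounded influence function, and the model is a finite-dimensional linear space of analytic curves containing the constants. The equivalences and optimal rates are stated for a known generalized propensity score.

First, suppose that the law of $Y^*(t)$ is continuous in $t$. Then a consistent specification test exists if and only if the model can be written as (1.1). The impossibility part covers all tests and needs no uniformity in the level. When a test exists, the residual function can be chosen monotone, and this yields a test with $N^{-1/2}$ power. Hence there is no feature that can be tested consistently but only at a slower rate.

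Second, if continuity in $t$ is dropped, an arbitrary restriction on the density of $Y^*(t)$ is consistently testable if and only if it is a countable system of moment inequalities.

Third, we find how much smoothness replaces a residual function. Suppose that the law of $Y^*(t)$ is $s$-Hölder in $t\in[0,1]^q$. For every sufficiently smooth feature without a residual function, the optimal detection exponent is $\min\{1/2,4s/(4s+q)\}$. For the variance and the Gini coefficient we obtain the exact rate. For the interquartile range and the expected shortfall we obtain the exact rate when $s>q/4$, and the exponent otherwise. With a scalar treatment, any Hölder exponent above $1/4$ therefore extends $N^{-1/2}$ specification testing to these features, and no exponent below $1/4$ does. Our tests also allow estimated propensity scores, at the cost of the usual doubly robust remainder.

The closest work lies in three literatures.

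* In forecast evaluation, residual functions are called identification functions. Their connection with convex level sets is due to Osband (1985) and Steinwart et al. (2014); see also Gneiting (2011). Finocchiaro and Frongillo (2018) obtained convex losses for finitely many outcomes, and our monotone representation is a counterpart for continuous outcomes. Acerbi and Székely (2017) define backtestability through the existence of such a function, and Dimitriadis, Fissler and Ziegel (2024) characterize consistent M-estimation. Those results concern procedures of a prescribed form, whereas ours concern all tests.
* Shah and Peters (2020) showed that conditional independence cannot be tested with uniform level, by hiding information in fine variation of the conditioning variable. We use the same principle. We combine it with a diagonal argument in the spirit of Ritov and Bickel (1990) and Dembo and Peres (1994).
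* The exponent $4s/(4s+q)$ originates in the estimation of integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Our third-order correction follows an idea of Kerkyacharian and Picard (1996). For the variance, the effect of a rough mean was quantified by Shen et al. (2020) in estimation and by Kotekal and Kundu (2025) in testing. These results do not decide which models can be tested at the parametric rate. A quantile, for example, is a nonlinear functional, yet a quantile model can be tested at that rate without Hölder smoothness.

Section 2 sets out the framework and Section 3 defines two test statistics. Section 4 contains the characterization, special cases and the detection rates. The proofs are in the supplementary material that follows the main text.

## 2 Basic framework

The treatment $T$ takes values in $\mathcal T=[0,1]^q$, and the covariate vector $X$ has an arbitrary distribution $P_X$. The potential outcome $Y^*(t)\in[0,1]$ has Lebesgue density $f_t$. We observe $N$ independent copies of $(T,X,Y)$, where $Y=Y^*(T)$, and we write $P$ for their common law.

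**Assumption 1** (Unconfoundedness and overlap). (i) $Y^*(t)\perp T\mid X$, and the law $F_{t,x}$ of $Y^*(t)$ given $X=x$ is a version of the law of $Y$ given $(T,X)=(t,x)$. (ii) The generalized propensity score satisfies $1/L\le f_{T|X}\le L$ for a constant $L\ge2$.

We say that the *design is known* if $f_{T|X}$ is given. In that case, all classes of laws below are restricted to this design.

Let $\mathcal F$ be the set of strictly positive, infinitely differentiable densities on $[0,1]$, with the topology of uniform convergence of every derivative. A *feature* is a map $\Gamma:\mathcal F\to\mathbb R$. We test
$$
H_0:\ \text{for some }\theta\in\mathbb R^p,\quad \Gamma(f_t)=g(t;\theta)\ \text{ for all }t\in\mathcal T, \tag{2.1}
$$
against its negation.

**Assumption 2** (Parametric model). $g(t;\theta)=\theta^\top w(t)$, where the components of $w$ are linearly independent and real analytic on $\mathcal T$, and one of them is constant.

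**Assumption 3** (Regular feature). $\Gamma$ is continuous, and it is continuously differentiable on every finite-dimensional affine section of $\mathcal F$. For each $f\in\mathcal F$ there is a bounded measurable function $\psi_f$, not zero almost everywhere, such that $\int\psi_ff=0$ and
$$
\frac{d}{du}\Gamma(f+uv)\Big|_{u=0}=\int\psi_fv\qquad\text{for all smooth }v\text{ with }\int v=0 .
$$

Assumption 2 covers polynomial models. Assumption 3 says that $\Gamma$ has a nondegenerate influence function, and it implies that $I=\Gamma(\mathcal F)$ is an open interval. A map $\Gamma:\mathcal F\to\mathbb R^K$ is a *regular system* if each component satisfies Assumption 3 and the $K$ influence functions are linearly independent at every $f$.

A *residual function* for $\Gamma$ is a family of integrable functions $m(\cdot\,;\gamma)$, $\gamma\in I$, such that for all $f\in\mathcal F$,
$$
M(f,\gamma):=\int m(y;\gamma)f(y)\,dy=0\quad\Longleftrightarrow\quad\Gamma(f)=\gamma .
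$$
If one exists, (2.1) takes the form (1.1). We call it *monotone* if:

* $m$ is jointly measurable, and is nonincreasing and right-continuous in $\gamma$;
* $m$ is bounded on $[0,1]\times I_0$ for every compact $I_0\subset I$;
* $M(f,\gamma)$ has the sign of $\Gamma(f)-\gamma$.

The familiar examples are $y-\gamma$ for the mean and $\tau-1\{y\le\gamma\}$ for the $\tau$-quantile.

For a compact set $\mathcal K\subset\mathcal F$, let $\mathcal P_0(\mathcal K)$ consist of the laws satisfying Assumption 1 for which the curve $\mathbf f:t\mapsto f_t$ takes values in $\mathcal K$ and is continuous in $L^1[0,1]$. For $s>0$, let $\mathcal P_s(\mathcal K)$ be the subclass with $\|\mathbf f\|_{C^s}\le L$. Here $\|\cdot\|_{C^s}$ is the Hölder norm of an $L^1$-valued map. It is the maximum of the sup norms of the derivatives up to order $\lceil s\rceil-1$ and of the Hölder seminorms, with exponent $s-\lceil s\rceil+1$, of the highest ones. No smoothness in $x$ is imposed. Since $\mathcal K$ is compact, $t\mapsto\Gamma(f_t)$ is continuous for every law in these classes.

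We write $P\varphi_N$ for the rejection probability of a possibly randomized test $\varphi_N$. A sequence of tests is a *consistent specification test* on a class $\mathcal P$ if
$$
\limsup_{N\to\infty}P\varphi_N<1\ \text{ for each null }P\in\mathcal P,\qquad P\varphi_N\to1\ \text{ for each other }P\in\mathcal P. \tag{2.2}
$$
The first requirement is deliberately weak. It holds for any test with pointwise asymptotic level $\alpha<1$.

To measure deviations, let $\mathcal R$ be the collection of closed dyadic cubes in $\mathcal T$, let $|R|$ denote volume, and put
$$
[\delta]=\sup_{R\in\mathcal R}|R|^2\inf_{t\in R}|\delta(t)|,\qquad
D(P)=\inf_{\theta\in\mathbb R^p}\big[\Gamma(f_\cdot)-g(\cdot\,;\theta)\big].
$$
Thus $D(P)$ is large when every parametric curve misses by a margin throughout some region of doses.

The map $[\cdot]$ is positively homogeneous, continuous in the sup norm, and positive at every nonzero continuous function. It is therefore equivalent to the sup norm on any finite-dimensional space of continuous functions. Two facts follow. On $\mathcal P_0(\mathcal K)$, $D(P)=0$ if and only if $H_0$ holds. Also, under a Pitman alternative $\Gamma(f_t)=g(t;\theta)+\rho\,\delta(t)$, with $\delta$ continuous and outside the model, $D(P)$ is a fixed positive multiple of $|\rho|$.

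## 3 Test statistics

Both statistics use a working inverse propensity score $\tilde\pi$ and a working conditional law $\tilde F_{t,x}$ on $[0,1]$. These are fixed, or are computed from an independent sample on which we condition.

**Assumption 4** (Working models). $0\le\tilde\pi\le L$ and, for a known sequence $b_N$,
$$
\iint|\tilde\pi(t,x)f_{T|X}(t|x)-1|\;\|F_{t,x}-\tilde F_{t,x}\|_{TV}\,dP_X(x)\,dt\le b_N .
$$

By the Cauchy–Schwarz inequality, this is a product-rate condition. If the design is known, we take $\tilde\pi=1/f_{T|X}$, any $\tilde F$, and $b_N=0$.

For each unit, draw $\tilde Y_i$ from $\tilde F_{T_i,X_i}$. Draw also an independent uniform dose $T_i^\circ$, and then $Y_i^\circ$ from $\tilde F_{T_i^\circ,X_i}$. Define the signed measure
$$
Z_i=\tilde\pi(T_i,X_i)\{\delta_{(T_i,Y_i)}-\delta_{(T_i,\tilde Y_i)}\}+\delta_{(T_i^\circ,Y_i^\circ)},
$$
where $\delta_{(t,y)}$ is a point mass. This is a measure-valued form of the doubly robust signal of Kennedy et al. (2017). Let $Z_i(h)$ be the integral of $h$, and let $\bar Z$ be the average of the $Z_i$. Direct calculation gives
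$$
\mathbb EZ_i(h)=\iint h(t,y)\{f_t(y)\,dy+\beta_t(dy)\}\,dt,\qquad
\mathbb E\|Z_i(h)\|^2\le C\int\sup_y\|h(t,y)\|^2dt, \tag{3.1}
$$
where $\beta_t=\int(\tilde\pi f_{T|X}-1)(F_{t,x}-\tilde F_{t,x})\,dP_X$. We have $\|\beta_t\|_{TV}\le C$ and $\int\|\beta_t\|_{TV}\,dt\le b_N$.

Fix a compact interval $I_0$ with $\Gamma(\mathcal K)\subset I_0\subset I$, and let $\Theta=\{\theta:g(\mathcal T;\theta)\subset I_0\}$. Given a monotone residual function, we use the Kolmogorov–Smirnov-type statistic
$$
\widehat{KS}_N=\inf_{\theta\in\Theta}\sup_{R\in\mathcal R}\Big|\bar Z\big(1_R(t)\,m\{y;g(t;\theta)\}\big)\Big|. \tag{3.2}
$$

Without a residual function, we estimate $\int_R\Gamma(f_t)\,dt$ directly. This requires one of two smoothness properties.

* $\Gamma$ is *Hilbert-smooth* if $\Gamma(f)=\Phi(\int kf)$. Here $k$ is a bounded measurable map from $[0,1]$ to a separable Hilbert space $\mathbb H$, and $\Phi$ is infinitely Fréchet differentiable on a neighborhood of $\{\int kf:f\in\mathcal F\}$.
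* $\Gamma$ is *Sobolev-smooth* if $\|\psi_f\|_\infty$ is bounded on compact subsets of $\mathcal F$, and for every $j$ there is an integer $\nu\geq1$ such that $\Phi(f)=\Gamma(f/\int f)$ extends to a $C^j$ function on a neighborhood of $\mathcal F$ in the Sobolev space $\mathbb H=H^\nu[0,1]$. In this case $k(y)\in\mathbb H$ is a smoothing kernel located at $y$, specified in Section B.

In the construction we replace $s$ by $\min(s,q/2)$. We multiply $\Phi$ by a smooth cutoff that equals one near the compact image of $\mathcal K$ and is supported in finitely many small balls. We may thus assume that $\Phi$ is defined on all of $\mathbb H$, with bounded derivatives up to order $\lceil s\rceil+3$.

Let $B\ge1$ bound $\|k\|$, and choose an integer $\ell$ with $2^{2\ell}\asymp N^{1/(4s+q)}$. Let $\Pi_j$, with kernel $\Pi_j(t,t')$, be the $L^2(dt)$ projection onto piecewise polynomials of degree at most $\lceil s\rceil$ on the dyadic cubes of side $2^{-j}$. Split the sample into four blocks of size $\lfloor N/4\rfloor$, with averages $\bar Z^0,\dots,\bar Z^3$, and set
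$$
\hat\mu^i_j(t)=\int\Pi_j(t,t')\,k(y)\,\bar Z^i(dt',dy).
$$
The pilot estimator $\tilde\mu$ is $\hat\mu^0_{2\ell}$, scaled down where necessary so that its root mean square on each cube of side $2^{-2\ell}$ is at most $B$. With $\hat\Delta^i_j=\hat\mu^i_j-\tilde\mu$, define
$$
\begin{aligned}
\hat\Psi(R)={}&\bar Z^1\big(1_R(t)\,\Phi'(\tilde\mu(t))[k(y)]\big)+\int_R\big\{\Phi(\tilde\mu)-\Phi'(\tilde\mu)[\tilde\mu]\big\}\,dt\\
&+\frac12\int_R\Phi''(\tilde\mu)[\hat\Delta^1_{4\ell},\hat\Delta^2_{4\ell}]\,dt
+\frac16\int_R\Phi'''(\tilde\mu)[\hat\Delta^1_{3\ell},\hat\Delta^2_{3\ell},\hat\Delta^3_{3\ell}]\,dt .
\end{aligned} \tag{3.3}
$$
Let $\mathcal R_\ell$ be the set of dyadic cubes of side at least $2^{-2\ell}$. The second statistic is
$$
\widehat S_N=\inf_{\theta\in\Theta}\max_{R\in\mathcal R_\ell}|R|\,\Big|\hat\Psi(R)-\int_Rg(t;\theta)\,dt\Big| . \tag{3.4}
$$

**Remark 1.** These statistics are designed to settle existence and rates. We make no claim that they have efficient variance or asymptotically exact size.

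## 4 Large sample properties

A positive sequence $\rho_N$ is *attainable* on $\mathcal P$ if there are tests with
$$
\sup_{P\in\mathcal P:\,H_0}P\varphi_N\to0,\qquad \inf_{P\in\mathcal P:\,D(P)\ge\rho_N}P\varphi_N\to1 .
$$
It is *unattainable* if every sequence of tests with the second property has $\limsup_NP\varphi_N=1$ at some fixed null law in $\mathcal P$. We call $\rho_N^*$ the *detection boundary* if $\rho_N$ is attainable whenever $\rho_N/\rho_N^*\to\infty$ and unattainable whenever $\rho_N/\rho^*_N\to0$.

### 4.1 Existence of consistent specification tests

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that the design is known. The following statements are equivalent.*

*(i) For every compact $\mathcal K\subset\mathcal F$, there is a consistent specification test of (2.1) on $\mathcal P_0(\mathcal K)$.*

*(ii) $\Gamma$ has a residual function.*

*(iii) $\Gamma$ has a monotone residual function.*

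*(iv) For every compact $\mathcal K\subset\mathcal F$, every sequence $\rho_N$ with $\sqrt N\rho_N\to\infty$ is attainable on $\mathcal P_0(\mathcal K)$.*

*Furthermore, let $\Gamma$ be a regular system, and let the null hypothesis impose (2.1) on each component. Then (i) implies that, for all $f,f^*\in\mathcal F$,*
$$
\int\psi_ff^*=0\quad\Longrightarrow\quad\Gamma(f^*)=\Gamma(f). \tag{4.1}
$$

The proof is in Section D. By (iii), a testable feature is the unique minimizer of an expected loss that is convex in $\gamma$, namely an antiderivative of $-m(y;\gamma)$.

The obstruction is geometric. A null curve $f_t$ may oscillate rapidly inside a level set of $\Gamma$, while the sample reveals only its local averages. If the level set is flat in the sense of (4.1), these averages remain in it. Otherwise they leave it, and the null law imitates an alternative.

**Remark 2.** The necessity of (ii) holds a fortiori when the design is unknown. Its proof also applies to any nonlinear family of analytic curves that contains the constants.

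If continuity in the dose is dropped, neither a real-valued feature nor differentiability is needed.

**Theorem 2.** *Suppose that the design is known, and let $\mathcal P$ contain all laws satisfying Assumption 1 with jointly measurable densities $f_t(y)$. Let $\mathcal C$ be a nonempty Borel set of densities in $L^1[0,1]$. The hypothesis that $f_t\in\mathcal C$ for almost every $t$ has a consistent specification test on $\mathcal P$ if and only if there are bounded measurable functions $m_1,m_2,\dots$ such that*
$$
\mathcal C=\Big\{\text{densities }f:\ \int m_jf\le0\ \text{ for all }j\Big\}.
$$

### 4.2 Special cases

Write $F$ for the distribution function of $f$ and $Q_\tau$ for its $\tau$-quantile, $0<\tau<1$. Besides the variance, consider
$$
\mathrm{IQR}(f)=Q_{3/4}-Q_{1/4},\qquad
\mathrm{ES}_\tau(f)=\frac1{1-\tau}\int_{Q_\tau}^1yf(y)\,dy,\qquad
\mathrm{Gini}(f)=\frac{\int F(1-F)}{\int(1-F)} .
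$$

**Corollary 3.** *Suppose that Assumptions 1–2 hold and that the design is known. For each of the variance, the interquartile range, the expected shortfall and the Gini coefficient, there is a compact $\mathcal K$ such that (2.1) has no consistent specification test on $\mathcal P_0(\mathcal K)$. The same is true for every regular system that has the Gini coefficient as a component.*

Pairing the variance with the mean, or the expected shortfall with its quantile, produces a vector residual function (Fissler and Ziegel, 2016). A test of such a pair requires a parametric curve for the auxiliary feature as well. Corollary 3 shows that, under continuity alone, the auxiliary curve cannot be left unspecified. For the Gini coefficient, no regular system with finitely many auxiliary curves helps. This is a testing counterpart of infinite elicitation complexity (Frongillo and Kash, 2021).

### 4.3 Local alternatives

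Put
$$
r_N=N^{-4s/(4s+q)} .
$$
The next theorem describes the two statistics. The design need not be known.

**Theorem 4.** *Suppose that Assumptions 1–4 hold and that $\mathcal K\subset\mathcal F$ is compact. The constants $c,C>0$ below do not depend on $N$ or $P$.*

*(i) Let $\Gamma$ have a monotone residual function. For every $P\in\mathcal P_0(\mathcal K)$ there is a random variable $\mathcal E\ge0$ such that*
$$
\widehat{KS}_N\ge cD(P)-\mathcal E,\qquad \widehat{KS}_N\le\mathcal E\ \text{ under }H_0,\qquad \mathbb E\,\mathcal E\le C(N^{-1/2}+b_N).
$$

*(ii) Let $\Gamma$ be Hilbert-smooth and $\eta=0$, or let $\Gamma$ be Sobolev-smooth and $\eta>0$. For $s>0$ and every $P\in\mathcal P_s(\mathcal K)$ there is a random variable $\mathcal E\ge0$ such that*
$$
\widehat S_N\ge D(P)-\mathcal E,\qquad \widehat S_N\le\mathcal E\ \text{ under }H_0,\qquad \mathbb E\,\mathcal E\le C\{N^{-1/2}+N^\eta(r_N+b_N)\}.
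$$

The proof is in Section B. Let $\bar\rho_N$ denote the bound on $\mathbb E\,\mathcal E$. By Markov's inequality, rejection above $\bar\rho_N/\alpha$ gives level $\alpha$ in finite samples. If $\rho_N/\bar\rho_N\to\infty$, rejection above $(\rho_N\bar\rho_N)^{1/2}$ attains $\rho_N$.

The exponents in these bounds cannot be improved when the design is known.

**Theorem 5.** *Suppose that Assumptions 1–3 hold and that the design is known. There is a compact set $\mathcal K_0\subset\mathcal F$, of dimension at most two, such that the following statements hold on $\mathcal P_s(\mathcal K)$ for every $s>0$ and every compact $\mathcal K$ with $\mathcal K_0\subset\mathcal K\subset\mathcal F$.*

*(i) If $\Gamma$ has a residual function, the detection boundary is $N^{-1/2}$.*

*(ii) If $\Gamma$ has no residual function and is $C^{\lceil s\rceil}$ on finite-dimensional affine sections, every $\rho_N=o(N^{-1/2}+r_N)$ is unattainable.*

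*(iii) If $\Gamma$ has no residual function and is Hilbert-smooth, the detection boundary is $N^{-1/2}+r_N$.*

*(iv) If $\Gamma$ has no residual function and is Sobolev-smooth, the detection boundary is $N^{-1/2}$ when $s>q/4$. When $s\le q/4$, $N^\eta r_N$ is attainable for every $\eta>0$, and every $\rho_N=o(r_N)$ is unattainable.*

For $s\le1$, the differentiability condition in (ii) is already part of Assumption 3.

**Corollary 6.** *Part (iii) of Theorem 5 applies to the variance and the Gini coefficient. Part (iv) applies to the interquartile range and the expected shortfall. For all four features, the detection boundary is $N^{-1/2}$ if $s>q/4$, and deviations of that order cannot be detected if $s<q/4$.*

**Remark 3.** The rate $r_N$ relies on a known or accurately estimated design. An unknown rough design can slow even the estimation of a constant variance (Aronow and Lopatto, 2026). We do not determine the optimal rate when $b_N$ dominates the bounds in Theorem 4.

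## SUPPLEMENTARY MATERIAL

### A. The geometry of a regular feature

We call a regular system *flat* if it satisfies (4.1).

**Lemma A.1.** *Let $\Gamma:\mathcal F\to\mathbb R^K$ be a regular system that is not flat. There are $f^0\in\mathcal F$, smooth functions $v_0,\dots,v_K$ with zero integrals, $\varrho>0$, and a $C^1$ map $\kappa:[-\varrho,\varrho]\to\mathbb R^K$ with the following properties. Write $\gamma_0=\Gamma(f^0)$ and $f[u,z]=f^0+uv_0+\sum_{j=1}^Kz_jv_j$.*

*(a) The set $\mathcal K_0=\{f[u,z]:|u|\le\varrho,\ |z|\le\varrho\}$ lies in $\mathcal F$, and on it*
$$
\tfrac12|z-\kappa(u)|\le|\Gamma(f[u,z])-\gamma_0|\le2|z-\kappa(u)| . \tag{A.1}
$$

*(b) $|\kappa(u)|\le|u|$, and $\kappa$ is not affine on any neighborhood of zero.*

*(c) If $\Gamma$ is $C^j$ on finite-dimensional affine sections, then $\kappa$ is $C^j$.*

*Proof.* Take $f,f^*$ with $\int\psi_ff^*=0$ and $\Gamma(f^*)\ne\Gamma(f)$, and put $v_0=f^*-f$. Let $u^*\in[0,1)$ be the largest number such that $\Gamma(f+uv_0)$ is constant on $[0,u^*]$, and set $f^0=f+u^*v_0$. The derivative of $\Gamma$ at $f^0$ in the direction $v_0$ vanishes. This holds by hypothesis if $u^*=0$, and by constancy to the left otherwise.

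A linear combination of the components of $\psi_{f^0}$ that annihilates all smooth functions with zero integral is almost everywhere constant, and hence zero. By linear independence, we can therefore choose $v_1,\dots,v_K$ so that $\int\psi_{f^0}v_j$ is the $j$th unit vector.

The implicit function theorem gives $\kappa$ with $\Gamma(f[u,\kappa(u)])=\gamma_0$ and $\kappa(0)=\kappa'(0)=0$, and it gives (c). For small $\varrho$, we have $|\kappa(u)|\le|u|$, and $\partial_z\Gamma(f[u,z])$ is within $1/2$ of the identity. This proves (a). If $\kappa$ were affine near zero, it would vanish near zero, contradicting the maximality of $u^*$. ∎

**Lemma A.2.** *Under Assumption 3, the following are equivalent: $\Gamma$ is flat; $\Gamma$ has a residual function; $\Gamma$ has a monotone residual function. For a monotone residual function, a compact $\mathcal K\subset\mathcal F$ and a compact interval $I_0\subset I$ containing $\Gamma(\mathcal K)$, there is $c>0$ such that*
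$$
|M(f,\gamma)|\ge c\,|\Gamma(f)-\gamma|\qquad(f\in\mathcal K,\ \gamma\in I_0). \tag{A.2}
$$

*Proof.* *Step 1: a residual function implies flatness.* A residual function makes every level set convex. If $\Gamma$ were not flat, (A.1) would then make the graph of $\kappa$ a convex set. So $\kappa$ would be affine, contradicting Lemma A.1(b).

*Step 2: flatness implies a sign identity.* Let $\Gamma$ be flat. Take $f,f^*\in\mathcal F$, and put $f^u=f+u(f^*-f)$ and $\phi(u)=\Gamma(f^u)$ for $u\in[0,1]$.

Suppose that $\phi'(u)=0$ for some $u$. Then $\psi_{f^u}$ annihilates both $f^*-f$ and $f^u$, and hence every density on the segment. By (4.1), $\phi$ is constant. Otherwise $\phi'$ has no zero, and it keeps the sign of $\phi'(0)=\int\psi_ff^*$.

In either case, $\Gamma(f^*)-\Gamma(f)$ has the sign of $\int\psi_ff^*$. For each $\gamma\in I$, let $n_\gamma$ be the influence function at some density of level $\gamma$. Then
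$$
\operatorname{sign}\int n_\gamma f=\operatorname{sign}\{\Gamma(f)-\gamma\}\qquad(f\in\mathcal F). \tag{A.3}
$$
The positive and negative parts $n^+_\gamma$ and $n^-_\gamma$ are both nonzero in $L^1$.

*Step 3: a monotone normalization.* Let $\gamma<\gamma'$. By (A.3), the convex cone
$$
\Big\{\Big(\int n_\gamma v,\int n_{\gamma'}v\Big):v\text{ smooth and strictly positive}\Big\}\subset\mathbb R^2
$$
is disjoint from the quadrant $\{(x_1,x_2):x_1\le0\le x_2\}$. Separating the two cones gives $a,a'\ge0$, not both zero, with $an_\gamma\ge a'n_{\gamma'}$ almost everywhere. Both functions take both signs, so $a,a'>0$.

Apply this to consecutive levels. For any finite set of levels, we obtain positive constants $c_\gamma$ such that $c_\gamma n_\gamma$ is almost everywhere nonincreasing in $\gamma$.

Now exhaust $I\cap\mathbb Q$ by increasing finite sets containing a fixed level $\gamma_*$, and normalize $c_{\gamma_*}=1$. For $\gamma>\gamma_*$, the inequality $c_\gamma n_\gamma\le n_{\gamma_*}$ gives
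$$
\frac{\|n^-_{\gamma_*}\|_1}{\|n^-_\gamma\|_1}\le c_\gamma\le\frac{\|n^+_{\gamma_*}\|_1}{\|n^+_\gamma\|_1}.
$$
For $\gamma<\gamma_*$ the two bounds are interchanged. A diagonal subsequence therefore yields positive constants that work for all rational levels at once. After setting the functions to zero on one null set, monotonicity holds for every $y$.

Define
$$
m(y;\gamma)=\sup\{c_{\gamma'}n_{\gamma'}(y):\gamma'\in I\cap\mathbb Q,\ \gamma'>\gamma\}.
$$
This function is jointly measurable, nonincreasing and right-continuous in $\gamma$, and bounded when $\gamma$ lies in a compact subset of $I$.

If $\Gamma(f)\ne\gamma$, choose a rational level strictly between $\gamma$ and $\Gamma(f)$. Monotonicity and (A.3) show that $M(f,\gamma)$ has the sign of $\Gamma(f)-\gamma$. If $\Gamma(f)=\gamma$, choose a smooth $v$ with $\int v=0$ and $\int\psi_fv>0$. For small $u>0$ we have $M(f-uv,\gamma)<0<M(f+uv,\gamma)$, and letting $u\to0$ gives $M(f,\gamma)=0$. So $m$ is a monotone residual function.

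*Step 4: proof of (A.2).* Choose $f^0,f^1\in\mathcal F$ with $\Gamma(f^0)<\min I_0$ and $\Gamma(f^1)>\max I_0$, and let $f^u=(1-u)f^0+uf^1$. For $\gamma,\gamma'\in I_0$, pick $u,u'$ with $\Gamma(f^u)=\gamma$ and $\Gamma(f^{u'})=\gamma'$. Since $\Gamma$ is Lipschitz on the segment,
$$
|M(f^{u'},\gamma)|=|u'-u|\,\{M(f^1,\gamma)-M(f^0,\gamma)\}\ge|u'-u|\,M(f^1,\max I_0)\ge c|\gamma'-\gamma| .
$$
The left side equals $|\int\{m(\cdot\,;\gamma)-m(\cdot\,;\gamma')\}f^{u'}|$. Hence $\|m(\cdot\,;\gamma)-m(\cdot\,;\gamma')\|_1\ge c|\gamma'-\gamma|$, with a new constant $c$.

Finally, take $f\in\mathcal K$ and $\gamma'=\Gamma(f)$. The difference $m(\cdot\,;\gamma)-m(\cdot\,;\gamma')$ has one sign, so
$$
|M(f,\gamma)|\ge(\min_y f)\,\|m(\cdot\,;\gamma)-m(\cdot\,;\gamma')\|_1 .
$$
The densities in $\mathcal K$ are uniformly bounded away from zero, which proves (A.2). ∎

### B. Proof of Theorem 4

**Part (i).** We use the following standard facts (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). A bounded VC-subgraph class has $L^2$ covering numbers that are polynomial, uniformly over probability measures. A bounded, suitably measurable class with such covering numbers satisfies $\mathbb E\sup_h|(\mathbb P_N-P)h|\le CN^{-1/2}$. Products of two bounded classes with polynomial covering numbers again have this property.

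By monotonicity and right-continuity, there is an extended-real function $\gamma^*$ such that $m(y;\gamma)>z$ if and only if $\gamma<\gamma^*(y,z)$. The subgraph of $m\{y;g(t;\theta)\}$ is therefore
$$
\{(t,y,z):\theta^\top w(t)<\gamma^*(y,z)\}.
$$
These sets are preimages of half-spaces under a fixed map, so they form a VC class. The cubes also form a VC class. Apply the maximal inequality to each of the three atoms of $Z_i$, and use (3.1). The variable
$$
\mathcal E=\sup_{\theta\in\Theta,\,R\in\mathcal R}\Big|\bar Z\big(1_R\,m\{y;g(t;\theta)\}\big)-\int_RM\{f_t,g(t;\theta)\}\,dt\Big|
$$
then has expectation at most $C(N^{-1/2}+b_N)$.

Under $H_0$, the true parameter lies in $\Theta$ and makes every integral vanish. So $\widehat{KS}_N\le\mathcal E$.

In general, suppose that $\Gamma(f_t)-g(t;\theta)$ has no zero on $R$. By continuity it has one sign there, and so does $M\{f_t,g(t;\theta)\}$. By (A.2),
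$$
\Big|\int_RM\{f_t,g(t;\theta)\}\,dt\Big|\ge c|R|\inf_{t\in R}|\Gamma(f_t)-g(t;\theta)| .
$$
The inequality is trivial if there is a zero. Since $|R|\ge|R|^2$, we obtain $\widehat{KS}_N\ge cD(P)-\mathcal E$.

**Part (ii).** We may assume $s\le q/2$ and $\eta<1/6$. Indeed, larger values of $s$ are covered by $s=q/2$ with a larger Hölder constant, and for that value $N^\eta r_N\le N^{-1/2}$. Put
$$
\mu(t)=\int kf_t,\qquad\beta(t)=\int k\,d\beta_t,\qquad\Delta=\mu-\tilde\mu,\qquad\sigma=\sup_{t,y}\big|\Phi'(\mu(t))[k(y)]\big| .
$$
In Steps 1–3, $\lesssim$ hides a factor $CB^{c_0}$, where $c_0$ depends only on $s$. Note that $\|\mu\|_{C^s}\le BL$, $\|\beta\|_\infty\lesssim1$ and $\int\|\beta\|\,dt\lesssim b_N$.

Let $x=2^{-2\ell s}$. The choice of $\ell$ gives
$$
x^4\asymp r_N\asymp2^{2\ell q}/N .
$$
By (3.1), $\hat\mu^i_j$ has mean $\Pi_j(\mu+\beta)$, and
$$
\mathbb E\|\hat\mu^i_j(t)-\Pi_j(\mu+\beta)(t)\|^2\lesssim2^{jq}/N . \tag{B.1}
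$$

*Step 1: the pilot.* Let $Q$ range over the dyadic cubes of side $2^{-2\ell}$. Let $e_Q$ be the root mean square of $\tilde\mu-\Pi_{2\ell}\mu$ on $Q$, and put $x_Q=x+e_Q$.

The scaling that defines $\tilde\mu$ is the projection onto a ball containing $\Pi_{2\ell}\mu$. Hence $e_Q\le2B$, and (B.1) gives $\mathbb E\sum_Q|Q|e_Q^2\lesssim r_N+b_N$. It follows that
$$
\mathbb E\sum_Q|Q|\,x_Q^4\lesssim r_N+b_N,\qquad \mathbb E\int\|\Delta\|^2dt\lesssim r_N^{1/2}+b_N . \tag{B.2}
$$

Let $\|\cdot\|_{s,Q}$ be the $C^s$ norm after $Q$ is rescaled to the unit cube. Taylor's theorem gives $\|\mu-\Pi_{2\ell}\mu\|_{s,Q}\lesssim x$. On polynomials of fixed degree, $\|\cdot\|_{s,Q}$ is equivalent to the root mean square. Writing $A_l=\Phi^{(l)}(\tilde\mu)$, we therefore have
$$
\|\Delta\|_{s,Q}\lesssim x_Q,\qquad\|A_2\|_{s,Q}+\|A_3\|_{s,Q}\lesssim1 .
$$
Polynomial approximation gives, for any $\mathbb H$-valued function $v$,
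$$
\sup_Q\|v-\Pi_{4\ell}v\|\le Cx\,\|v\|_{s,Q},\qquad\sup_Q\|v-\Pi_{3\ell}v\|\le Cx^{1/2}\|v\|_{s,Q}. \tag{B.3}
$$

*Step 2: the conditional bias.* Condition on block 0. The variable $\hat\Delta^i_j$ has mean $\Pi_j(\Delta+\beta)$, and $\Pi_j$ is uniformly bounded on $L^1$ and $L^\infty$. Up to an error $\lesssim b_N$, the conditional mean of $\hat\Psi(R)$ is therefore
$$
\int_R\Big\{\Phi(\tilde\mu)+A_1[\Delta]+\tfrac12A_2[\Pi_{4\ell}\Delta,\Pi_{4\ell}\Delta]+\tfrac16A_3[\Pi_{3\ell}\Delta,\Pi_{3\ell}\Delta,\Pi_{3\ell}\Delta]\Big\}\,dt .
$$
Without the projections, the integrand would differ from $\Phi(\mu)$ by $\lesssim x_Q^4$ on $Q$. We now bound the effect of the projections.

Let $U=\Delta-\Pi_{4\ell}\Delta$. By (B.3), $\|U\|\lesssim x_Q^2$ on $Q$. The quadratic form changes by
$$
2A_2[\Delta,U]-A_2[U,U].
$$
The function $U$ is orthogonal to the range of $\Pi_{4\ell}$. In the integral over $Q$, we may thus replace $A_2[\Delta,\cdot]$ by its own projection residual, which is $\lesssim x_Q^2$ by (B.3). The integrated change is $\lesssim|Q|x_Q^4$.

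Let $V=\Delta-\Pi_{3\ell}\Delta$, so that $\|V\|\lesssim x_Q^{3/2}$ on $Q$. The cubic form changes by
$$
3A_3[\Delta,\Delta,V]-3A_3[\Delta,V,V]+A_3[V,V,V].
$$
The projection residual of $A_3[\Delta,\Delta,\cdot]$ is $\lesssim x^{1/2}x_Q^2\le x_Q^{5/2}$. By the same orthogonality, the integrated change is again $\lesssim|Q|x_Q^4$.

Each $R\in\mathcal R_\ell$ is a union of cubes $Q$. Uniformly in $R$, the conditional bias of $\hat\Psi(R)$ for $\int_R\Phi(\mu)\,dt$ is therefore $\lesssim b_N+\sum_Q|Q|x_Q^4$.

*Step 3: the conditional variance.* We have $|\Phi'(\tilde\mu(t))[k(y)]|\le\sigma+CB\|\Delta(t)\|$. By (3.1) and (B.2), the expected conditional variance of the linear term in (3.3) is at most $C\sigma^2/N$ plus a term $\lesssim(r_N^{1/2}+b_N)/N$.

Consider next the term of order $l\in\{2,3\}$, at its level $j$. Hold every block except block $i$ fixed. Up to an additive constant, the term equals
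$$
\int\langle H,\hat\mu^i_j\rangle\,dt=\bar Z^i\big(\langle\Pi_jH(t),k(y)\rangle\big),
$$
where $\|H(t)\|$ is at most a constant times the product of the norms of the other $l-1$ factors $\hat\Delta_j(t)$. By (3.1), its variance is $\lesssim N^{-1}\int\|H\|^2dt$.

The Efron–Stein inequality over the blocks and (B.1) now bound the conditional variance of the term by
$$
\lesssim\frac1N\int\Big\{\|\Pi_j(\Delta+\beta)\|^2+\frac{2^{jq}}N\Big\}^{l-1}dt .
$$
We have $2^{4\ell q}/N^2\asymp r_N^2$ and $2^{6\ell q}/N^3\asymp r_N^3$. For both values of $l$, the expectation of the bound is therefore $\lesssim(r_N^{1/2}+b_N)/N+r_N^2$.

Bound the maximum of the centered errors by their Euclidean norm, and use $\sum_{R\in\mathcal R}|R|^2\le2$. Together with Step 2, and the inequality $(b_N/N)^{1/2}\le b_N+r_N$, this gives
$$
\mathbb E\max_{R\in\mathcal R_\ell}|R|\,\Big|\hat\Psi(R)-\int_R\Phi(\mu)\,dt\Big|
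\le C\sigma N^{-1/2}+CB^{c_0}\big(r_N+b_N+N^{-1/2}r_N^{1/4}\big). \tag{B.4}
$$

*Step 4: the choice of $k$.* If $\Gamma$ is Hilbert-smooth, then $B$ and $\sigma$ are bounded, and $\Phi(\mu(t))=\Gamma(f_t)$.

Suppose that $\Gamma$ is Sobolev-smooth. Take $W\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,J$. Take a smooth $\zeta:[0,1]\to[0,1]$ that equals one on $[0,1/3]$ and zero on $[2/3,1]$. For $\lambda=N^{-\eta'}/3$, define $k(y)\in H^\nu$ by
$$
k(y)(y')=\frac{\zeta(y')}\lambda W\Big(\frac{y-y'}\lambda\Big)+\frac{1-\zeta(y')}\lambda W\Big(\frac{y'-y}\lambda\Big).
$$
Then $B\le C\lambda^{-\nu-1}$ and $\|k(y)\|_1\le C$. Taylor's theorem gives $\|\int kf-f\|_{H^\nu}\le C\lambda^J$ uniformly over $\mathcal K$.

Choose $\eta'>0$ so small that $B^{c_0}\le C\min(N^\eta,r_N^{-1/4})$. Then choose $J$ so large that $B\lambda^J\le C/N$. It follows that $|\Phi(\mu(t))-\Gamma(f_t)|\le C/N$. Moreover, $\Phi'(f_t)[k(y)]=\int\psi_{f_t}k(y)$, so
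$$
\sigma\le\sup_{t,y}\|\psi_{f_t}\|_\infty\|k(y)\|_1+CB\lambda^J\le C .
$$

*Step 5: conclusion.* For $\theta\in\Theta$, cubes outside $\mathcal R_\ell$ contribute at most $C2^{-4\ell q}\le C_1N^{-2/3}$ to $[\Gamma(f_\cdot)-g(\cdot\,;\theta)]$. Set
$$
\mathcal E=C_1N^{-2/3}+\max_{R\in\mathcal R_\ell}|R|\,\Big|\hat\Psi(R)-\int_R\Gamma(f_t)\,dt\Big| .
$$
The bound on $\mathbb E\,\mathcal E$ follows from (B.4) and Step 4. Under $H_0$, $\widehat S_N\le\mathcal E$. For a continuous function $\delta$, we have $|R|\,|\int_R\delta|\ge|R|^2\inf_R|\delta|$. This gives $\widehat S_N\ge D(P)-\mathcal E$. ∎

### C. Null laws that imitate alternatives

Fix the design and any $P_X$. For a curve $\mathbf f$, let $P_{\mathbf f}$ be the law under which $Y$ has density $f_T$ given $(T,X)$. It satisfies Assumption 1: take $Y^*(t)$ to be the quantile function of $f_t$ evaluated at an independent uniform variable. The marginal density of $T$ is at most $L$.

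**Lemma C.1.** *In the setting of Lemma A.1, let $A$ be a dyadic cube and let $0<\tau\le\varrho/2$. Let $\mathbf f$ be a continuous curve in $\mathcal K_0$ with $\Gamma(f_t)\equiv\gamma_0$ and $f_t=f^0$ on $A$. For every sufficiently small $\epsilon>0$ there is a curve $\bar{\mathbf f}$, and for every sufficiently small $h=2^{-i}$ there is a random curve $\mathbf f^\xi$, with the following properties. The curve $\bar{\mathbf f}$ does not depend on $h$. Both curves are continuous, take values in $\mathcal K_0$, and equal $\mathbf f$ outside $A$.*

*(a) $\Gamma(f^\xi_t)\equiv\gamma_0$. On a dyadic cube $A'$ that depends only on $A$, $\Gamma(\bar f_t)$ is constant and $|\Gamma(\bar f_t)-\gamma_0|\ge c_\tau\epsilon^2$, where $c_\tau>0$.*

*(b) $\sup_t\|f_t^\xi-f_t\|_1\le C(\tau+\epsilon)$. If $\kappa$ is $C^{\lceil s\rceil}$, then $\mathbf f^\xi-\mathbf f$ and $\bar{\mathbf f}-\mathbf f$ have $C^s$ norms at most $C_A(\tau+\epsilon h^{-s})$, provided that this number is at most one.*

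*(c) $\chi^2\big(\mathbb E_\xi P^N_{\mathbf f^\xi}\,\|\,P^N_{\bar{\mathbf f}}\big)\le\exp(CN^2\epsilon^4h^q)-1$.*

*Proof.* We first construct a smooth random field with the same marginal law at every point. Choose $\omega\in C_c^\infty((-1,1)^q)$ with $\omega\ge0$ and $\sum_{z\in\mathbb Z^q}\omega(t-z)=1$. Let the variables $\lambda_z$ be independent, with a common smooth, compactly supported density. Put
$$
G(t)=\sum_z\lambda_z\,\omega(t-z),\qquad H(x,t)=\Pr\{G(t)\le x\},\qquad\xi(t)=2H(G(t),t)-1 .
$$
Near any $t$, some weight $\omega(t-z)$ is positive. Conditioning on all variables other than that $\lambda_z$ shows that $H$ is jointly smooth. It is also periodic in $t$. Consequently:

* $\xi(t)$ is uniform on $[-1,1]$ for every $t$;
* each derivative of $\xi$ has a nonrandom uniform bound;
* the restrictions of $\xi$ to unit lattice cubes with the same parity vector are independent, since such cubes share no vertex.

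Take a smooth function $a$ with $0\le a\le1$, compactly supported in the interior of $A$, and equal to one on a dyadic subcube $A'$. For a number $u_0\in[-\tau,\tau]$ chosen below and $t\in A$, define
$$
u(t)=a(t)\{u_0+\epsilon\,\xi(t/h)\},\qquad f_t^\xi=f[u(t),\kappa(u(t))],\qquad\bar f_t=\mathbb E_\xi f_t^\xi .
$$
Because the law of $\xi(t/h)$ is fixed, $\bar f_t$ does not depend on $h$.

(a) By (A.1), $\Gamma(f_t^\xi)=\gamma_0$. On $A'$ we have $\bar f_t=f[u_0,\kappa_\epsilon(u_0)]$, where
$$
\kappa_\epsilon(u)=\frac12\int_{-1}^1\kappa(u+\epsilon z)\,dz .
$$
Since $\kappa$ is not affine on $(-\tau,\tau)$, there is $\phi\in C_c^\infty(-\tau,\tau)$ with $\int\kappa\phi''\ne0$. Defining $\phi_\epsilon$ in the same way as $\kappa_\epsilon$, we have
$$
\int(\kappa_\epsilon-\kappa)\phi=\int\kappa(\phi_\epsilon-\phi)=\frac{\epsilon^2}6\int\kappa\phi''+o(\epsilon^2).
$$
For every small $\epsilon$, we can therefore choose $u_0$ with $|\kappa_\epsilon(u_0)-\kappa(u_0)|\ge2c_\tau\epsilon^2$. Now apply (A.1).

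(b) We have $|u(t)|\le\tau+\epsilon$ and $\|u\|_{C^s}\le C_A(\tau+\epsilon h^{-s})$. If $\kappa$ is $C^{\lceil s\rceil}$, the chain rule and $\kappa(0)=0$ give $\|\kappa\circ u\|_{C^s}\le C\|u\|_{C^s}$ whenever $\|u\|_{C^s}\le1$. This proves the bounds for $\mathbf f^\xi$, after enlarging $C_A$. The bound for $\bar{\mathbf f}$ follows by averaging.

(c) Let $\xi'$ be an independent copy of $\xi$. For each dyadic cube $Q\subset A$ of side $h$, put
$$
V_Q=\int_Q\int\frac{(f_t^\xi-\bar f_t)(f_t^{\xi'}-\bar f_t)}{\bar f_t}\,dy\,dP_T(t).
$$
Since $\kappa$ is Lipschitz, $\|f_t^\xi-\bar f_t\|_\infty\le C\epsilon$. Hence $|V_Q|\le C\epsilon^2h^q$, and $\mathbb EV_Q=0$. The $V_Q$ are independent within each of the $2^q$ parity classes, and there are at most $h^{-q}$ of them. Hölder's inequality across the classes and Hoeffding's lemma within them give
$$
1+\chi^2=\mathbb E\Big(1+\sum_QV_Q\Big)^N\le\mathbb E\exp\Big(N\sum_QV_Q\Big)\le\exp(CN^2\epsilon^4h^q).\qquad∎
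$$

The next lemma combines a sequence of null laws into one. Given $N_{j-1}$, with $N_0=1$, choose a dyadic cube $A_j=[t_j,2t_j]^q$ such that
$$
t_j\le t_{j-1}/4,\qquad|A_j|\le2^{-j}/N_{j-1}, \tag{C.1}
$$
where $t_0=1/2$. These cubes are disjoint from each other and from $A_0=[1/2,1]^q$.

**Lemma C.2.** *Let $N_j$ be strictly increasing, and let (C.1) hold. Suppose that $\mathbf f^{(j)}$ equals $\mathbf f^{(j-1)}$ outside $A_j$ and that $P_{\mathbf f^{(j)}}\varphi_{N_j}\ge1-2/j$. Then the pointwise limit $\mathbf f^{(\infty)}$ satisfies $P_{\mathbf f^{(\infty)}}\varphi_{N_j}\to1$.*

*Proof.* Samples of size $N_j$ from $P_{\mathbf f^{(j)}}$ and $P_{\mathbf f^{(\infty)}}$ can be coupled to agree unless some dose lies in $\bigcup_{i>j}A_i$. That event has probability at most $LN_j\sum_{i>j}|A_i|\le L2^{-j}$. ∎

We also need a separation bound. Suppose that a real feature $\Gamma(f_t)$ equals $\gamma_0$ on $A_0$ and $\gamma_0+\rho$ on a dyadic cube $A'$. Then
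$$
D(P_{\mathbf f})\ge c_{A'}|\rho| . \tag{C.2}
$$
To prove this, fix a model curve $g$. If $\|g-\gamma_0\|_\infty\le|\rho|/2$, use the cube $A'$. Otherwise use
$$
\sup_{R\subset A_0}|R|^2\inf_R|g-\gamma_0|\ge c\,\|g-\gamma_0\|_\infty .
$$
This inequality holds by compactness of the unit sphere of the model space, because a nonzero analytic function cannot vanish on $A_0$.

### D. Proofs of Theorems 1, 2 and 5

**Proof of Theorem 1.** Lemma A.2 gives (ii)⇒(iii). Theorem 4(i), with $b_N=0$, gives (iii)⇒(iv). Taking $\rho_N=N^{-1/4}$ gives (iv)⇒(i), since $D(P)>0$ at every alternative.

By Lemma A.2, it remains to show that (i) implies flatness, for any regular system. Suppose that $\Gamma$ is not flat and that $\varphi_N$ satisfies (2.2) on $\mathcal P_0(\mathcal K_0)$. Start from $\mathbf f^{(0)}\equiv f^0$, and at stage $j$ proceed as follows.

1. Choose $A_j$ by (C.1). Apply Lemma C.1 to $\mathbf f^{(j-1)}$ and $A_j$, with $\tau+\epsilon\le2^{-j}$.
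2. The function $\Gamma(\bar f_t)$ takes different constant values on $A_0$ and $A_j'$, so one of its components is not analytic. Thus $P_{\bar{\mathbf f}}$ is a fixed alternative. Choose $N_j>N_{j-1}$ with $P_{\bar{\mathbf f}}\varphi_{N_j}\ge1-1/j$.
3. Choose $h$ so small that the divergence in Lemma C.1(c), with $N=N_j$, is at most $1/j^2$. Then $\mathbb E_\xi P_{\mathbf f^\xi}\varphi_{N_j}\ge1-2/j$. Let $\mathbf f^{(j)}$ be a realization whose rejection probability is at least $1-2/j$.

By Lemma C.1(b), the curves converge uniformly. Their limit is continuous, takes values in $\mathcal K_0$, and has $\Gamma(f_t)\equiv\gamma_0$. It therefore defines a null law. By Lemma C.2, its rejection probability tends to one along $N_j$, contradicting (2.2). ∎

**Proof of Theorem 2.** Suppose that the representation holds, with $|m_j|\le1$. Enumerate the functions $1_R(t)m_j(y)$, for $R\in\mathcal R$ and $j\ge1$, as $h_1,h_2,\dots$. Reject when
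$$
\sum_l2^{-l}\max\{\bar Z(h_l),0\}^2>N^{-1/2}.
$$
Under the null hypothesis every $\bar Z(h_l)$ has nonpositive mean, so the left side has expectation at most $C/N$. Under an alternative, Lebesgue's differentiation theorem shows that some $\bar Z(h_l)$ has positive mean. The test is therefore consistent.

Conversely, a closed convex subset of the separable space $L^1[0,1]$ is a countable intersection of closed half-spaces. For densities, the constants defining these half-spaces can be absorbed into the bounded functions $m_j$. So if the representation fails, there is a density $f^1$ in the closed convex hull of $\mathcal C$ that is not in $\mathcal C$.

Suppose that $\varphi_N$ is a consistent specification test, and start from a constant curve in $\mathcal C$. At stage $j$, choose $A_j$ by (C.1) and replace the current curve by $f^1$ on $A_j$. This is an alternative, so its rejection probability is at least $1-1/j$ for some $N_j>N_{j-1}$.

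Choose a finite mixture $f^2$ of elements of $\mathcal C$ with $N_j\|f^1-f^2\|_1\le1/(2j)$. Divide $A_j$ into cubes of side $h$, and assign to each an independently drawn component of the mixture. Condition on the doses, and suppose that no two lie in the same small cube. The outcomes at doses in $A_j$ are then independent with density $f^2$. The excluded event has probability at most $LN_j^2h^q$, which is below $1/(2j)$ for small $h$.

Hence some realization $\mathbf f^{(j)}$ takes values in $\mathcal C$ and has rejection probability at least $1-2/j$. Lemma C.2 gives a contradiction. ∎

**Proof of Theorem 5.** The attainability statements follow from Lemma A.2 and Theorem 4, with $b_N=0$. Hilbert-smooth and Sobolev-smooth features are infinitely differentiable on finite-dimensional affine sections. It therefore suffices to prove two lower bounds.

If $\Gamma$ is not flat, take $\mathcal K_0$, $f^0$ and $v_1$ from Lemma A.1. If it is flat, take any $f^0$ and a smooth $v_1$ with $\int v_1=0$ and $\int\psi_{f^0}v_1=1$. In that case let $\mathcal K_0=\{f^0+zv_1:|z|\le\varrho\}$ for a small $\varrho>0$.

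*Every $\rho_N=o(N^{-1/2})$ is unattainable.* Let $a$ be a smooth function that vanishes on $A_0$ and equals one on another dyadic cube. Put $f_t=f^0+C\rho_Na(t)v_1$. For large $N$, this curve defines a law in $\mathcal P_s(\mathcal K_0)$. By (C.2), it has $D\ge\rho_N$ if $C$ is large enough.

The $\chi^2$ divergence of its sample from that of the constant curve $f^0$ is at most $(1+C'\rho_N^2)^N-1$, which tends to zero. If the power tends to one, so does the rejection probability at the constant curve.

*Under the conditions of (ii), every $\rho_N=o(r_N)$ is unattainable.* Suppose that the power of $\varphi_N$ tends to one uniformly over $D(P)\ge\rho_N$. Start from $\mathbf f^{(0)}\equiv f^0$. At stage $j$, choose $A_j$ by (C.1), and apply Lemma C.1 with
$$
h\asymp N^{-2/(4s+q)},\qquad\epsilon=c_jh^s .
$$
Then $N^2\epsilon^4h^q\le Cc_j^4$. Choose $\tau$ and $c_j$, independently of $N$, so small that the $C^s$ bound in (b) is at most $2^{-j}$ and the divergence in (c) is at most $1/j^2$. By induction, all curves involved have $C^s$ norm at most $2\le L$.

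By Lemma C.1(a) and (C.2), $D(P_{\bar{\mathbf f}})\ge c_j'r_N$ for all large $N$, where $c_j'>0$ does not depend on $N$. This eventually exceeds $\rho_N$. So there is $N_j>N_{j-1}$ with $P_{\bar{\mathbf f}}\varphi_{N_j}\ge1-1/j$. Let $\mathbf f^{(j)}$ be a realization of $\mathbf f^\xi$ whose rejection probability is at least $1-2/j$.

The curves converge in $C^s$, and their limit defines a null law in $\mathcal P_s(\mathcal K_0)$. By Lemma C.2, its rejection probability tends to one along $N_j$. ∎

### E. Proofs of Corollaries 3 and 6

We check that each of the four features is regular, is smooth in the stated sense, and is not flat.

We use one consequence of flatness. If $\Gamma$ is flat and $\Gamma(f)=\Gamma(f^*)$, then both $\psi_f$ and $\psi_{f^*}$ satisfy (A.3) at the same level. Applying (A.3) to normalized small perturbations of $f$ shows that they annihilate the same smooth functions. Hence they are proportional.

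*Variance.* It is Hilbert-smooth with $k(y)=(y,y^2)$. Its influence function is $(y-\bar y)^2-\Gamma(f)$, where $\bar y$ is the mean. A density with $\bar y\ne1/2$ and its reflection about $1/2$ have the same variance, but their influence functions are not proportional.

*Gini coefficient.* It is Hilbert-smooth with $k(y)=1\{y\le\cdot\}\in L^2[0,1]$. Let $V(y)=\int_0^yv$. The derivative in the direction $v$ is
$$
\frac{\int\{1-2F+\Gamma(f)\}V}{\int(1-F)} ,
$$
so the influence function is bounded and nonzero. Suppose that the Gini coefficient equals $\gamma$ along a segment $f+uv$. Then
$$
\int(F+uV)(1-F-uV)=\gamma\int(1-F-uV)
$$
for an interval of values of $u$. The coefficient of $u^2$ gives $V=0$. On the other hand, a flat system of $K$ features is constant along every direction that its $K$ influence functions annihilate, and nonzero directions of this kind exist. So no regular system containing the Gini coefficient is flat.

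*Interquartile range and expected shortfall.* The maps $(f,c)\mapsto\int_0^cf$ and $(f,c)\mapsto\int_c^1yf$ are $C^j$ on $H^{j+1}\times(0,1)$. By the implicit function theorem, both features have the extensions required for Sobolev-smoothness. Up to centering, their influence functions are
$$
\frac{1\{y\le Q_{1/4}\}}{f(Q_{1/4})}-\frac{1\{y\le Q_{3/4}\}}{f(Q_{3/4})}\qquad\text{and}\qquad\frac{(y-Q_\tau)_+}{1-\tau}.
$$
These are nonzero and uniformly bounded on compact subsets of $\mathcal F$.

A density with $Q_{1/4}+Q_{3/4}\ne1$ and its reflection have the same interquartile range. Their influence functions jump at different points, so the interquartile range is not flat.

For the expected shortfall, choose a smooth $v$ with $\int v=\int\psi_fv=0$ and $V(Q_\tau)\ne0$. This is possible because $1$, $(y-Q_\tau)_+$ and $1\{y\le Q_\tau\}$ are linearly independent. The second derivative along $v$ is
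$$
-\frac{V(Q_\tau)^2}{(1-\tau)f(Q_\tau)}\ne0,
$$
so the expected shortfall is not flat.

Both corollaries now follow from Lemma A.2 and Theorems 1 and 5. ∎
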